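# The Undecidability of Reasoning about Congruence and Parthood of Convex Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative spatial calculi restrict knowledge to networks over finitely many binary relations, in the expectation that reasoning will then be at least decidable. The expectation is met by the topological calculi RCC-5 and RCC-8, also over convex regions, and by Cristani's algebra MC-4, which records whether one region can be moved inside another.

In this paper we show that it fails for their combination. Over compact convex regions of $\mathbb{R}^d$, for every fixed $d\ge 2$, satisfiability is undecidable for networks using only *proper part*, *non-overlap* and *neither region fits in the other*. We also classify all sets of MC-4 relations over these regions. In combination with RCC-5 or RCC-8, such a set is decidable if and only if it is contained in $M_{81}$, one of the three maximal tractable subalgebras of MC-4.

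## 1. Introduction

First-order theories of space are usually undecidable. Qualitative spatial reasoning therefore gives up quantifiers and terms, and keeps networks of constraints over a short list of binary relations. For the calculi RCC-5 and RCC-8 (Randell, Cui, & Cohn, 1992) the resulting satisfiability problem is NP-complete (Renz & Nebel, 1999).

Cristani (1999) applied this method to shape. His algebra MC-4 distinguishes whether two regions are congruent, whether one is congruent to a proper part of the other, or whether neither fits in the other. He proved that its satisfiability problem is NP-complete, and that it has exactly three maximal tractable subalgebras, called $M_{72}$, $M_{81}$ and $M_{99}$.

That classification concerns shape in isolation. The application which motivated it, the relocation of a factory, needs shape and layout together. So does the following one.

**Example 1**

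A workshop is being designed, and no dimensions have been fixed. Its bays and the openings in its floor are convex. Each opening is part of a given bay, and certain bays must not overlap. A convex plate has to be stored in one of the bays, and for safety it must not fit inside any opening, however it is turned. The designer asks whether these requirements can all be met.

□

The purpose of the present work is to determine when questions of this kind can be answered by an algorithm. For compact convex regions in any fixed dimension $d\ge2$, we prove that RCC-5 or RCC-8, combined with a set $\mathcal S$ of MC-4 relations, is decidable exactly when $\mathcal S\subseteq M_{81}$. Three aspects of the result deserve attention.

1. The undecidable language is very small. It consists of proper part, non-overlap, and any one relation outside $M_{81}$. It has no constants, no Boolean operations on regions, and no way of requiring that two regions touch.

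2. Tractability in isolation is a poor guide. The subalgebras $M_{72}$ and $M_{99}$ are polynomial on their own, and both become undecidable in the combination.

3. The classification is the same whether congruence is defined by rigid motions or by all isometries. It therefore covers, for convex regions, the three-dimensional setting which Cristani left for further work.

The source of the difficulty is that "does not fit" is a statement about every rotation. It imposes one local rule at every point of the boundary of a convex region, and such rules can make the boundary record a computation of unbounded length. The rules must be expressed by regions of prescribed shape, with a precision which depends on that length. We show that a fixed qualitative network can supply such regions, with errors which are arbitrarily small and always in the harmless direction.

Section 2 reviews related work, and Section 3 states the classification. Section 4 proves its decidable half and Section 5 its undecidable half. Section 6 shows that convexity cannot simply be dropped, and Section 7 concludes.

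## 2. Previous Work

Complete classifications of tractability were given by Jonsson and Drakengren (1997) for RCC-5 and by Cristani (1999) for MC-4. Gerevini and Renz (2002) combined RCC-8 with comparisons of size, and that combination stays in NP. Cristani, Cohn and Bennett (2000) proposed a calculus with both parthood and congruence for describing the locations of movable objects.

The complexity of RCC-8 has also been studied over restricted classes of regions. Over plane regions homeomorphic to a disc it is in NP (Schaefer, Sedgwick, & Štefankovič, 2003). The work closest to ours is that of Davis, Gotts and Cohn (1999). They proved that RCC-8 with convexity is decidable in the plane, and as hard as solving algebraic constraints over the reals. Schockaert and Li (2015) showed that convexity is no restriction for RCC-8 if the dimension may grow with the network.

The undecidability results known to us concern richer languages or abstract algebras. Dornheim (1998) treats a first-order theory of polygons. Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev (2011) dispense with quantifiers, but apply a connectedness predicate to Boolean combinations of regions. Hirsch (1999) constructed a finite relation algebra with an undecidable network problem. We know of no earlier undecidability result for networks of standard binary spatial relations.

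Our proofs use the following earlier ideas.

- Replacing convex regions by hulls of finitely many witness points is the method of Davis, Gotts and Cohn. Section 4 makes it respect congruence.
- Pál (1920) covered every plane set of unit diameter by a regular hexagon, using a change of sign under a half-turn. Kuperberg (1999, Proposition 1) expressed the problem of circumscribing bodies of constant width in terms of antisymmetric functions. Section 5.2 starts from these two ideas. Families with the covering property of Lemma 5 are known as universal covering systems (see Tolmachev, Protasov, & Voronov, 2022).
- Arithmetic by incidence constructions goes back to von Staudt. Replacing an incidence by points which surround it comes from the proofs of Mnëv's universality theorem (Mnëv, 1988; Shor, 1991). Section 5.3 adapts both to RCC-5.

## 3. The Algebra MC-4 over Convex Regions

Fix $d\ge2$. Except in Section 6, a *region* is a compact convex subset of $\mathbb R^d$ with nonempty interior. A *polytope* is a region which is the convex hull of finitely many points. It is *rational* if these points are.

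The basic relations of RCC-8 are DC (disjoint), EC (touching, with disjoint interiors), PO (partially overlapping), EQ, TPP and NTPP (proper part, meeting or avoiding the boundary), and the converses of the last two. RCC-5 merges DC and EC into DR, and TPP and NTPP into PP. Thus $x$ DR $y$ means that the interiors are disjoint, and $x$ PP $y$ means $x\subsetneq y$.

Let $\mathcal G$ be either the group of rigid motions or the group of all isometries. Everything below holds for both choices. We say that $x$ *fits in* $y$ if $g(x)\subseteq y$ for some $g\in\mathcal G$. Table 1 gives the basic relations of MC-4. Its sixteen relations are their unions.

| Relation | Meaning |
|---|---|
| $x$ CG $y$ | $g(x)=y$ for some $g\in\mathcal G$ |
| $x$ CGPP $y$ | $g(x)\subsetneq y$ for some $g\in\mathcal G$ |
| $x$ CGPP$^{-1}$ $y$ | $y$ CGPP $x$ |
| $x$ CNO $y$ | neither region fits in the other |

Table 1: The basic relations of MC-4.

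The subalgebra $M_{81}$ consists of the eight relations which omit CNO, the relation {CGPP, CGPP$^{-1}$, CNO}, and the universal relation. Hence a relation lies outside $M_{81}$ exactly when it contains CNO and omits CGPP or CGPP$^{-1}$.

Let $\mathcal T$ be a set of RCC-8 relations and $\mathcal S$ a set of MC-4 relations. A *network* is a finite set of constraints $x\,R\,y$ between variables, with $R\in\mathcal T\cup\mathcal S$. A *solution* assigns regions to the variables so that all constraints hold. We write $\mathrm{CSAT}_d(\mathcal T,\mathcal S)$ for the problem of deciding whether a network has a solution.

**Theorem 1** *Let $d\ge2$, let $\mathcal T$ contain* PP *and* DR*, and let variables range over compact convex regions of $\mathbb R^d$. If $\mathcal S\subseteq M_{81}$, then $\mathrm{CSAT}_d(\mathcal T,\mathcal S)$ is decidable. Otherwise it is $\Sigma^0_1$-complete, and hence undecidable. The same holds if variables range over convex polytopes.*

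Similarities of $\mathbb R^d$ preserve all these relations, so they carry solutions to solutions. Closeness of compact sets always refers to the Hausdorff metric.

**Lemma 1** *If a nonempty compact set $x$ does not fit in a nonempty compact set $y$, then the same holds for all compact sets sufficiently close to $x$ and $y$.*

**Proof**
Suppose that $x_n\to x$, $y_n\to y$ and $g_n(x_n)\subseteq y_n$. The translation parts of the $g_n$ are bounded, so a subsequence converges to some $g\in\mathcal G$. Then $g(x)\subseteq y$.

□

## 4. The Decidable Subalgebra $M_{81}$

We shrink the regions of a solution to polytopes, working from the small regions to the large ones.

**Lemma 2** *Let $x_1,\dots,x_n$ be regions and let $W_i\subseteq x_i$ be finite sets. There are polytopes $x_i'$, with $W_i\subseteq x_i'\subseteq x_i$, which stand in the same RCC-8 relations as the $x_i$, and such that $x_i'$* CG *$x_j'$ iff $x_i$* CG *$x_j$. Their numbers of vertices are bounded by a computable function of $n$, $d$ and $\sum_i|W_i|$.*

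**Proof**
We may assume that the regions are distinct. Enlarge the sets $W_i$ as follows.

- If the interiors of $x_i$ and $x_j$ meet, including the case $i=j$, put the vertices of a $d$-simplex contained in $x_i\cap x_j$ into $W_i$ and $W_j$.
- If $x_i$ EC $x_j$, put a common point into $W_i$ and $W_j$.
- If $x_i\not\subseteq x_j$, put a point of $x_i\setminus x_j$ into $W_i$.
- If $x_i$ TPP $x_j$, put a point of $x_i\cap\partial x_j$ into $W_i$.

Treat the congruence classes in order of nondecreasing volume. Write the members of the current class as $x_i=g_i(z)$. Proper parts have smaller volume, so they have already been treated. Let $V_i\subseteq x_i$ consist of $W_i$, the vertices of $x_j'$ for every proper part $x_j$ of $x_i$, and, when $x_j$ NTPP $x_i$, the vertices of a small simplex around each vertex of $x_j'$. Let $z'\subseteq z$ be the convex hull of the sets $g_i^{-1}(V_i)$.

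If $z'\ne z$, add one more point of $z$ to the hull, so that the volume of $z'$ differs from those of all earlier polytopes. This is possible because the volume depends continuously, and not constantly, on the added point. Put $x_i'=g_i(z')$.

Inclusions and nontangential inclusions hold by construction. Disjointness, of regions or of interiors, is inherited from the $x_i$. The witnesses preserve everything else in the definition of the RCC-8 relations. The construction gives a recursive bound on the number of vertices.

Finally, suppose that $z'$ is congruent to the polytope $w'\subseteq w$ of an earlier class. By the choice of volumes, $z'=z$. Then $\operatorname{vol}w\le\operatorname{vol}z=\operatorname{vol}w'$, so $w=w'$. Thus $w$ is congruent to $z$, a contradiction.

□

**Theorem 2** *Every network which has a solution has one in polytopes, and $\mathrm{CSAT}_d(\mathcal T,\mathcal S)$ is recursively enumerable. If $\mathcal S\subseteq M_{81}$, it is decidable.*

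**Proof**
Take a solution. For each pair with $x_i$ CGPP $x_j$, add to it a congruent copy of $x_i$ which is a proper part of $x_j$. Apply Lemma 2 to the enlarged family. Then CG, CGPP and CGPP$^{-1}$ are preserved among the original regions, and pairs in CNO remain noncongruent.

This preserves every relation of $M_{81}$. Taking the $W_i$ empty, we find that a satisfiable network with $\mathcal S\subseteq M_{81}$ has a solution in polytopes with a computable bound on the number of vertices. The existence of such a solution is a first-order sentence about the real field, and is decidable (Tarski, 1951).

For arbitrary $\mathcal S$, choose the $W_i$ so dense that, by Lemma 1, CNO is preserved as well. This gives a solution in polytopes. Satisfiability can then be recognised by testing each bound on the number of vertices in turn.

□

## 5. Undecidability outside $M_{81}$

Fix a relation $R\notin M_{81}$. By exchanging its arguments if necessary, we assume that

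$$\mathrm{CNO}\in R,\qquad \mathrm{CGPP}\notin R.$$

We reduce the halting problem to $\mathrm{CSAT}_d(\{\mathrm{PP},\mathrm{DR}\},\{R\})$. Sections 5.1 and 5.2 express halting as the existence of a shape which fits in none of a list of polygons. Sections 5.3 and 5.4 show how a network can stand in for prescribed polytopes. Section 5.5 joins the two parts.

### 5.1 Grid Programs

A *grid program* has a finite set of symbols, a start symbol $t_0$, and finitely many rules $(s,s',i,t)$, where $s,s',t$ are symbols and $i\in\{1,2\}$. Its *run* is the least set $D$ of pairs (symbol, cell of $\mathbb N^2$) which contains $(t_0,(0,0))$ and satisfies, for every rule,

$$(s,p),\,(s',p)\in D\ \Longrightarrow\ (t,p+e_i)\in D.$$

We say that the rule sends $t$ *right* if $i=1$, and *up* if $i=2$. A cell may hold several symbols, and $s=s'$ is allowed. We write $|p|=p_1+p_2$.

**Lemma 3** *Deciding whether the run of a grid program is finite is $\Sigma^0_1$-hard.*

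**Proof**
A 2-tag system has an initial word $w_0$ and a partial map $P$ from letters to words. It rewrites $abw$ to $wP(a)$, and halts when this is impossible. Its halting problem is $\Sigma_1^0$-complete (Cocke & Minsky, 1964).

We use as symbols the letters, an end marker $\#$, a marker $\triangleright$, the start symbol $t_0$, symbols $a^1,a^2,a^3$ for $a$ in the domain of $P$, and a symbol $[v]$ for each nonempty suffix $v$ of $w_0\#$ or of some $P(a)\#$. To *write* $v$ means to send its first symbol up and, if the remainder $v'$ is nonempty, to send $[v']$ right. The rules are as follows, where $b$ is any letter and $k\in\{2,3\}$.

| A cell holding | Action |
|---|---|
| $t_0$ | sends $\triangleright$ up and writes $w_0\#$ |
| $[v]$ | writes $v$ |
| $\triangleright$ and $a$ | sends $a^1$ right |
| $a^1$ and $b$ | sends $a^2$ right |
| $a^2$ | sends $\triangleright$ up |
| $a^k$ and $b$ | sends $b$ up and $a^3$ right |
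| $a^k$ and $\#$ | writes $P(a)\#$ |

Let $w_0,w_1,\dots$ be the computation. By induction, row $j+1$ holds $w_j\#$ in consecutive cells, with $\triangleright$ in the first of them, and contains finitely many symbols. If $w_j$ cannot be rewritten, that row sends nothing up. So the run is finite iff the system halts.

□

### 5.2 Encoding a Run in a Shape

Fix a grid program. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $u(\alpha)=(\cos\alpha,\sin\alpha)$. A function $f$ on $\mathbb T$ is *antiperiodic* if $f(\theta+\pi)=-f(\theta)$.

We use two classical facts (Eggleston, 1958). Every plane set of diameter at most 2 lies in a convex body of constant width 2, whose support function is $1+f$ with $f$ continuous and antiperiodic. Conversely, if $f$ is smooth and antiperiodic and $1+f+f''>0$, then $1+f$ is the support function of such a body.

Choose the following *basic angles*, each within $10^{-3}$ of the stated value:

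- $\omega$, near $\pi/6$;
- $\gamma_1,\gamma_2$, near $\pi/2$;
- $\sigma_1,\sigma_2,\sigma_3$, near $0$;
- for each symbol $t$, a set $C_t$ of nine further angles near $0$.

We require that each $u(\alpha)$ be rational, and that the basic angles together with $\pi$ be linearly independent over $\mathbb Q$. Such angles can be computed. Factor distinct primes congruent to 1 modulo 4 as $z\bar z$ in $\mathbb Z[i]$. By unique factorisation the numbers $z/\bar z$ are multiplicatively independent, and each has a positive power in any prescribed arc of the unit circle.

Let $H\subseteq\mathbb T$ be the group generated by $\pi$ and the basic angles. For $\alpha\in H$ write $u(\alpha)=\lambda_\alpha u(-\omega)+\mu_\alpha u(\omega)$, so that

$$\lambda_\alpha=\frac{\sin(\omega-\alpha)}{\sin2\omega},\qquad \mu_\alpha=\frac{\sin(\omega+\alpha)}{\sin2\omega}.$$

For antiperiodic $f$ put

$$L_\alpha f(\theta)=f(\theta+\alpha)-\lambda_\alpha f(\theta-\omega)-\mu_\alpha f(\theta+\omega).$$

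This quantity changes sign when $\pi$ is added to $\alpha$ or to $\theta$. For finite $A\subseteq H$ let

$$Y(A)=\{z\in\mathbb R^2:\ \langle z,u(\alpha)\rangle\le1\text{ for all }\alpha\in A\cup\{\pm\omega,\pi\pm\omega\}\}.$$

This is a rational convex polygon containing the unit disc.

**Lemma 4** *A body of constant width 2 with support function $1+f$ can be carried into $Y(A)$ by a rigid motion iff there is a $\theta$ such that $L_\alpha f(\theta)\le0$ for all $\alpha\in A$.*

**Proof**
Rotate the body by $-\theta$ and translate it by $-v$. It lies in $Y(A)$ iff $f(\theta+\alpha)\le\langle v,u(\alpha)\rangle$ for every angle $\alpha$ in the definition of $Y(A)$. By antiperiodicity, the four inequalities for $\pm\omega$ and $\pi\pm\omega$ say that $\langle v,u(\pm\omega)\rangle=f(\theta\pm\omega)$. These equations determine $v$, and the other inequalities become $L_\alpha f(\theta)\le0$.

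□

For finite $P,Q\subseteq H$, we say that $f$ satisfies the *clause* $P\Rightarrow Q$ if, at every $\theta$,

$$L_\alpha f(\theta)\ge0\text{ for all }\alpha\in P\quad\text{implies}\quad L_\beta f(\theta)>0\text{ for all }\beta\in Q.$$

By Lemma 4, this holds iff no rigid motion carries the body into any of the polygons $Y((P+\pi)\cup\{\beta\})$ with $\beta\in Q$.

Put $Q_{t,i}=(C_t+\gamma_i)\cup\{\gamma_i-\omega+\pi,\ \gamma_i+\omega+\pi\}$. The program is translated into two kinds of clauses.

- *Rule clauses:* $C_s\cup C_{s'}\Rightarrow Q_{t,i}$, for each rule $(s,s',i,t)$.
- *Start clauses:* $\{\sigma_i+\pi,\ \sigma_j,\ \sigma_j+\pi,\ \sigma_k\}\Rightarrow Q_{t_0,1}$, for $(i,j,k)=(1,2,3),(2,3,1),(3,1,2)$.

The premise of a start clause says that $L_{\sigma_i}f\le0=L_{\sigma_j}f\le L_{\sigma_k}f$. Let $Y_1,\dots,Y_m$ be the polygons of all these clauses.

**Lemma 5** *If the run is infinite, then every plane set of diameter at most 2 can be carried into some $Y_j$ by a rigid motion.*

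**Proof**
Otherwise some continuous antiperiodic $f$ satisfies all the clauses. Define a closed set $Z_t$ and an open set $O_t\subseteq Z_t$ by

$$Z_t=\{\theta: L_cf(\theta)\ge0\text{ for all }c\in C_t\},\qquad O_t=\{\theta: L_cf(\theta)>0\text{ for all }c\in C_t\}.$$

Since $u(\gamma+c)=\lambda_cu(\gamma-\omega)+\mu_cu(\gamma+\omega)$, we have

$$L_cf(\theta+\gamma)=L_{\gamma+c}f(\theta)-\lambda_cL_{\gamma-\omega}f(\theta)-\mu_cL_{\gamma+\omega}f(\theta).$$

For $c\in C_t$ both $\lambda_c$ and $\mu_c$ are positive. So if the conclusion $Q_{t,i}$ holds at $\theta$, then $\theta+\gamma_i\in O_t$. Each rule therefore gives $(Z_s\cap Z_{s'})+\gamma_i\subseteq O_t$. By compactness there is a $\delta>0$ such that, for every rule, $O_t$ contains the closed $\delta$-neighbourhood of the left-hand side.

The median of the three functions $L_{\sigma_j}f$ is continuous and antiperiodic, so it vanishes at some $\theta$. There $L_{\sigma_i}f\le0=L_{\sigma_j}f\le L_{\sigma_k}f$ for some ordering $(i,j,k)$, and the same holds at $\theta+\pi$ for $(k,j,i)$. One of these two orderings belongs to a start clause. Hence $O_{t_0}$ contains a point $\theta_1$.

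By induction on $|p|$, if $(t,p)\in D$ then $O_t$ contains the closed arc of radius $|p|\delta$ about $\theta_1+p_1\gamma_1+p_2\gamma_2$. The run is infinite, so some $O_t$ is all of $\mathbb T$. But $O_t$ cannot contain both $\theta$ and $\theta+\pi$.

□

**Lemma 6** *If the run is finite, then there is a plane convex body $X$ of diameter 2, contained in the disc of radius $5/4$ about the origin, which no isometry carries into any $Y_j$.*

**Proof**
We look for $f$ of the form $\varepsilon g(N\theta)$. This allows us to choose freely the points at which the clauses read $g$.

*Step 1: freeing the angles.* Let $\chi:H\to\mathbb T$ be a homomorphism with $\chi(\pi)=\pi$. By independence, its values on the basic angles are arbitrary. Put

$$L^\chi_\alpha g(\theta)=g(\theta+\chi(\alpha))-\lambda_\alpha g(\theta-\chi(\omega))-\mu_\alpha g(\theta+\chi(\omega)).$$

It suffices to find $\chi$ and a continuous, even, antiperiodic $g$ which satisfies all the clauses with $L^\chi$ in place of $L$.

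Indeed, a clause says that finitely many continuous functions $\max(L^\chi_\beta g,\ \max_{\alpha\in P}(-L^\chi_\alpha g))$ are positive on $\mathbb T$. It therefore survives small uniform changes of $g$ and small changes of $\chi$ on the basic angles. So we may take $g$ smooth. By Kronecker's theorem, applied to the doubled basic angles, we may take $\chi$ to be multiplication by an odd integer $N$.

Then $f(\theta)=\varepsilon g(N\theta)$ is even and antiperiodic, and $L_\alpha f(\theta)=\varepsilon L_\alpha^\chi g(N\theta)$. For small $\varepsilon>0$, the function $1+f$ is the support function of a body $X$ close to the unit disc. No rigid motion carries $X$ into any $Y_j$. Since $X$ has a mirror symmetry, no isometry does.

*Step 2: the choice of $\chi$.* Put $\chi(\omega)=\pi/2$. Abbreviating $L^\chi_\alpha g$ to $\ell_\alpha$, we obtain

$$\ell_\alpha(\theta)=g(\theta+\chi(\alpha))-\kappa_\alpha\, g(\theta+\pi/2),\qquad \kappa_\alpha=\frac{\sin\alpha}{\sin\omega}.$$

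Let $C=\bigcup_tC_t$. For $c\in C$ we have $0<\kappa_{\gamma_i+c}<2.1$, and also $\kappa_{\gamma_i\pm\omega}>1.7$. We shall have $|g|\le3$. Hence, for $\alpha\in C\cup\{\sigma_1,\sigma_2,\sigma_3\}$, the second term of $\ell_\alpha$ is less than $0.01$ in absolute value.

Let $\theta_0=-1/4$. Choose numbers $b_c$, for $c\in C$, which together with $\pi$ are linearly independent over $\mathbb Q$. For each $t$, three of the nine numbers $b_c$ with $c\in C_t$ are to lie within $0.01$ of each of $0$, $2\pi/3$ and $4\pi/3$. Put

$$\chi(c)=b_c-\theta_0,\qquad W=\{\pm b_c,\ \pi\pm b_c: c\in C\}.$$

Choose $\nu\in[0.03,0.04]$ such that neither $\nu$ nor $2\nu$ is a difference of points of $W$. Define $\zeta$, with $|\zeta|<0.001$, by $-\sin\zeta=\kappa_{\sigma_2}\sin(1/4)$, and put

$$\chi(\sigma_j)=\pi/2+\zeta+(2-j)\nu-\theta_0.$$

Choose $\eta\in(0,0.01)$ so small that:

- (i) the arcs of radius $\eta$ about the points of $W$ are disjoint;
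- (ii) no two points in these arcs differ by $\nu$ or $2\nu$;
- (iii) distinct elements of $\mathbb T$ of the form $\pm b_{c'}-b_c$ are more than $2\eta$ apart.

Finally choose $\xi_i=\chi(\gamma_i)$ so that the numbers $x_p=(p_1+1)\xi_1+p_2\xi_2$, for the finitely many cells $p$ occurring in $D$, are distinct and lie in $(-\eta/2,\eta/2)$.

*Step 3: the choice of $g$.* Let $\varphi_p:\mathbb T\to[0,1]$ be continuous, equal to 1 at distance at most $|p|\delta$ from $x_p$, and equal to 0 at distance at least $(|p|+1)\delta$. Take $\delta>0$ so small that the supports are disjoint and lie in $(-\eta,\eta)$. Put $\psi_t=\sum_{(t,p)\in D}\varphi_p$. Then $\psi_{t_0}(\xi_1)=1$, and for every rule

$$\psi_s(x)>0\ \text{ and }\ \psi_{s'}(x)>0\quad\Longrightarrow\quad\psi_t(x+\xi_i)=1.\tag{1}$$

Define

$$B(\theta)=\sum_t\sum_{c\in C_t}\big(\psi_t(\theta-b_c)+\psi_t(-\theta-b_c)\big),\qquad g(\theta)=\cos\theta+2B(\theta)-2B(\theta+\pi).$$

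This function is even and antiperiodic, and $|g|\le3$. It equals $\cos\theta$ outside the arcs in (i), and in particular within distance $1/2$ of $\pm\pi/2$. It exceeds $\cos\theta$ only in the arcs about the points $\pm b_c$.

*Step 4: conclusions.* Suppose that $|x|<\eta$ and $\psi_t(x+\xi_i)=1$. We claim that the conclusion $Q_{t,i}$ holds at $\theta=\theta_0+x$.

Both $g(\theta+\pi/2)=\sin(1/4-x)$ and $g(\theta+\xi_i+\pi/2)$ lie in $(0.23,0.26)$. For $c\in C_t$ we have $g(b_c+x+\xi_i)\ge1$. Hence

$$\ell_{\gamma_i+c}(\theta)\ge1-2.1\cdot0.26>0,\qquad \ell_{\gamma_i\pm\omega}(\theta)\le0.26-1.7\cdot0.23<0,$$

which proves the claim.

*Step 5: rule clauses.* Suppose that $\ell_c(\theta_0+x)\ge0$ for all $c\in C_t$. Then $g(b_c+x)>-0.01$ for all nine angles $c$. For three of them $\cos(b_c+x)\le-0.49$. For each of these three, $b_c+x$ must lie in the arc about some point $\pm b_{c'}$, so $x$ is within $\eta$ of $\pm b_{c'}-b_c$. By (iii), the three elements $\pm b_{c'}-b_c$ are equal.

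If their common value were nonzero, then by independence it would involve all three numbers $b_c$. But it involves at most two. So it is zero, and each of the three points $b_c+x$ lies in the arc about $b_c$ itself. Therefore $|x|<\eta$ and $\psi_t(x)>0$.

Apply this to the symbols $s$ and $s'$ of a rule. Then (1) and Step 4 give the rule clause.

*Step 6: start clauses.* The premise of a start clause implies that the median of the $\ell_{\sigma_j}$ vanishes. By antiperiodicity it is enough to locate its zeros $\theta_0+x$ with $|x|\le\pi/2$.

Let $|x|\ge0.06$. By (ii), for at least two indices $j$ the first term of $\ell_{\sigma_j}$ is $-\sin(x+\zeta+(2-j)\nu)$. This has the sign of $-x$ and absolute value above $0.018$. So the median is not zero.

Let $|x|\le0.06$. Then $g$ equals the cosine at all the points read. Since $0.99\,\nu>0.02$, we have $\ell_{\sigma_1}<\ell_{\sigma_2}<\ell_{\sigma_3}$. On this interval $\ell_{\sigma_2}$ is a nonzero combination of $\cos x$ and $\sin x$. It vanishes at $x=0$ by the choice of $\zeta$, and hence nowhere else in the interval.

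So the only zeros of the median are $\theta_0$ and $\theta_0+\pi$. At $\theta_0+\pi$ the three signs are $(+,0,-)$, which meets no premise. At $\theta_0$ the conclusion holds by Step 4, because $\psi_{t_0}(\xi_1)=1$.

□

### 5.3 Drawing Polytopes with PP and DR

A network has no constants, so the polygons $Y_j$ must be described by constraints. We first describe polytopes up to an affine map and a controlled error.

**Lemma 7** *Let $P_1,\dots,P_n$ be rational polytopes with the origin in their interiors, and let $k_1,\dots,k_n\ge0$ and $\tau_0\ge4$ be integers. One can compute a network over* PP *and* DR*, with distinguished variables $y_1,\dots,y_n$, such that:*

*(a) for all sufficiently large $\tau$ there is a solution with $y_i=P_i/(\tau+k_i)$;*

*(b) for every solution there are a number $\tau>\tau_0$ and an invertible linear map $A$ such that, after a translation of the solution,*

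$$\frac{AP_i}{\tau+k_i+3}\ \subseteq\ y_i\ \subseteq\ \frac{AP_i}{\tau+k_i-3}\qquad(1\le i\le n).$$

**Proof**

*Step 1: a projective construction.* Regard $\tau$ as an indeterminate, and put $P_i^-=P_i/(\tau+k_i+2)$ and $P_i^+=P_i/(\tau+k_i-2)$. Let $\Delta$ be a rational simplex containing the unit ball and all the $\pm P_i$. Let $\Delta_0$ be the simplex with vertices $0,e_1/\tau_0,\dots,e_d/\tau_0$. The *targets* are the vertices of the $P_i^\pm$, of $\Delta$ and of $\Delta_0$, together with the point $(1/\tau,\dots,1/\tau)$.

In projective $d$-space, start from the point $(\tau,1,\dots,1)$ and the standard frame. The frame consists of the origin, the points at infinity of the axes, and $(1,\dots,1)$. A *step* constructs the unique common point of $d$ hyperplanes, each spanned by $d$ earlier points.

The first step constructs $(\tau,0,\dots,0)$ from the hyperplanes $z_1=\tau$, $z_2=0,\dots,z_d=0$. The point $(\tau,1,\dots,1)$ is not used again. By von Staudt's constructions of the field operations (see Richter-Gebert, 2011), every point with coordinates in $\mathbb Q(\tau)$ can now be reached by joins and meets. These can be expressed as steps, because a subspace spanned by constructed points is an intersection of hyperplanes spanned by those points and frame points. Fix a finite sequence of steps which reaches all the targets.

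To make all the points finite, apply a projective map $\Psi(z)=z/(1+\langle w_0,z\rangle)$. We choose the rational vector $w_0$ so that the denominator is positive on $\Delta$ and no point of the construction is sent to infinity identically in $\tau$. The images under $\Psi$ are called *marked points*. Each marked point $p$ receives a variable $b_p$, intended to be a small cube about $p$.

*Step 2: fixing a Radon partition.* A *Radon partition* of $d+2$ points is a partition into two parts whose convex hulls meet. One always exists, and it is unique iff the points are in general position. In that case its parts are given by the signs of the coefficients in the affine dependence of the points. Hence two of the points lie on the same side of the hyperplane through the other $d$ iff they belong to different parts.

Let $G$ be a set of $d+2$ marked points in general position. To *fix* $G$ means the following. For every partition $\{I,J\}$ of $G$ into nonempty parts, other than its Radon partition, we add new variables $h_I,h_J$ and the constraints

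$$b_p\ \mathrm{PP}\ h_I\ \ (p\in I),\qquad b_p\ \mathrm{PP}\ h_J\ \ (p\in J),\qquad h_I\ \mathrm{DR}\ h_J.$$

These can be satisfied whenever the $b_p$ are small enough cubes about their points. Conversely, take any solution and any points $p'\in\operatorname{int}b_p$. The hulls corresponding to $I$ and $J$ lie in the interiors of $h_I$ and $h_J$, so they are disjoint. Thus the points $p'$ have only one Radon partition, that of $G$, and they are in general position.

We fix the images under $\Psi$ of three sets: the frame, the vertices of $\Delta$ together with the origin, and the vertices of $\Delta_0$ together with $(1/\tau,\dots,1/\tau)$.

*Step 3: capturing an intersection.* Consider a step which constructs the marked point $p$ from hyperplanes $H_1,\dots,H_d$. Add marked points $q_\sigma=p+\varepsilon v_\sigma$, for $\sigma\in\{+,-\}^d$, one in each open orthant of these hyperplanes, so that $\sigma_i$ gives the side of $H_i$. Add the constraints $b_{q_\sigma}$ PP $b_p$. For every $i$ and all $\sigma\ne\sigma'$, fix the set formed by $q_\sigma$, $q_{\sigma'}$ and the $d$ points which span $H_i$.

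The vectors $v_\sigma\in\mathbb Q(\tau)^d$ are chosen generically, so that these sets are in general position. All Radon partitions are taken for $\tau$ large and then $\varepsilon>0$ small. They are determined by signs of rational functions of $\tau$ and $\varepsilon$, so they can be computed, and the network does not depend on the values of $\tau$ and $\varepsilon$.

Now take a solution. Suppose that for each point $a$ spanning the $H_i$ we have a point $a'\in\operatorname{int}b_a$. Choose any $q'_\sigma\in\operatorname{int}b_{q_\sigma}$. By Step 2, the points $a'$ span hyperplanes $H_i'=\{\phi_i=0\}$, where the affine function $\phi_i$ can be chosen to have the sign $\sigma_i$ at every $q'_\sigma$.

The affine map $\phi=(\phi_1,\dots,\phi_d)$ sends one point $q_\sigma'$ into each open orthant of $\mathbb R^d$. Every nonzero linear functional is positive at one of these images, so their hull has the origin in its interior. Hence $\phi$ is invertible, and the $H_i'$ meet in exactly one point $p'$. This point lies in the hull of the $q'_\sigma$, and therefore in $\operatorname{int}b_p$.

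*Step 4: the polytopes.* For every vertex $p$ of $\Psi(P_i^-)$ add the constraint $b_p$ PP $y_i$. For every facet $F$ of $\Psi(P_i^+)$ add a variable $o_F$, the constraint $o_F$ DR $y_i$, and the constraints $b_p$ PP $o_F$ for the vertices $p$ of $F$. This completes the network.

We need one estimate. Let $\Phi(z)=z/(1+\langle w,z\rangle)$ have a positive denominator on $\Delta$. For $z\in P_i$ we have $|\langle w,z\rangle|<1$ and $\Phi(z/\lambda)=z/(\lambda+\langle w,z\rangle)$. Therefore

$$P_i/(\lambda+1)\ \subseteq\ \Phi(P_i/\lambda)\ \subseteq\ P_i/(\lambda-1)\qquad(\lambda>1).\tag{2}$$

*Step 5: proof of (a).* Take $\tau$ large and put $y_i=P_i/(\tau+k_i)$. By (2), applied to $\Psi$, the vertices of $\Psi(P_i^-)$ are interior to $y_i$ and the facets of $\Psi(P_i^+)$ miss $y_i$. So the constraints of Step 4, and those of the three sets fixed in Step 2, can be met when all the cubes are small.

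Now go through the steps in reverse order. For the step which constructs $p$, choose the cube $b_p$ as small as is required so far. Then choose a value of $\varepsilon$ for this step, and the cubes $b_{q_\sigma}$, so that these lie in the interior of $b_p$. The sets fixed in this step impose only upper bounds on the sizes of the $b_{q_\sigma}$ and of the cubes of earlier points. So the process can be completed.

*Step 6: proof of (b).* Take a solution, and choose an interior point of $b_p$ for each initial point $p$. The points chosen for the frame are in general position. Hence there is a projective transformation $\Pi$ which takes the standard frame to them.

By Step 3, all the steps can be carried out from the chosen points without degeneracy, and each constructed point lies in the interior of its region $b_p$. The first of them is $\Pi(\tau,0,\dots,0)$ for some value $\tau\in\mathbb R\cup\{\infty\}$. A nondegenerate step commutes with $\Pi$ and depends continuously on its data. By induction, each later point is the image under $\Pi$ of the corresponding point of the construction before $\Psi$ was applied, evaluated at this $\tau$ (as a limit, if necessary).

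By Step 2, $\Pi(0)$ is interior to the simplex spanned by the images of the vertices of $\Delta$. Translate the solution so that $\Pi(0)=0$, and write $\Pi(z)=Az/(1+\langle w,z\rangle)$ with $A$ invertible. The barycentric coordinate of the origin at a vertex $v$ of $\Delta$ is multiplied under $\Pi$ by $1+\langle w,v\rangle$. So the denominator is positive on $\Delta$, and $\Pi$ preserves convex hulls there.

Again by Step 2, $\Pi(1/\tau,\dots,1/\tau)$ is interior to $\Pi(\Delta_0)$. Hence $\tau_0<\tau<\infty$.

Finally, Step 4 gives $\Pi(P_i^-)\subseteq y_i$. The boundary of $\Pi(P_i^+)$ lies in the interiors of the regions $o_F$, so it misses $y_i$. As $y_i$ is connected, $y_i\subseteq\Pi(P_i^+)$. Now (b) follows from (2).

□

### 5.4 Recovering the Metric

The relations PP and DR cannot detect the linear map $A$. We now use $R$ to force $A$ to be close to a similarity. Its error is bounded in terms of the same number $\tau$ which measures the margins of the drawing, so the margins can absorb it.

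**Lemma 8** *Let $\mathcal A$ and $\mathcal B$ be finite families of rational polytopes with the origin in their interiors. One can compute a network over* PP*,* DR *and $R$, with a variable $y_P$ for each member $P$ of either family, such that:*

*(a) there are solutions in which every $y_P$ is arbitrarily close to $P$;*

*(b) every solution can be carried by a similarity to one in which $y_P\subseteq\operatorname{int}P$ for $P\in\mathcal A$, and $P\subseteq\operatorname{int}y_P$ for $P\in\mathcal B$.*

**Proof**
Let $U$ be a finite set of rational unit vectors such that every unit vector is within $1/10$ of one of them. For $u\in U$ define a thin and a thick polytope of diameter 2:

$$T_u=\operatorname{conv}\Big(\{\pm u\}\cup\tfrac1{30d^2}[-1,1]^d\Big),\qquad B_u=\operatorname{conv}\Big(\{\pm u\}\cup\tfrac1{2d}[-1,1]^d\Big).$$

Let all members of $\mathcal A$ and $\mathcal B$ lie between the balls of rational radii $r_1$ and $r_2$ about the origin. Take an integer $c\ge36r_2/r_1$ and put $K=2c+3$.

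Apply Lemma 7 with $\tau_0=2K+100$. Use $k=2K+2$ for the members of $\mathcal A$, $k=0$ for the members of $\mathcal B$ and the $T_u$, and $k=1$ for the $B_u$. Add the constraints

$$y_{T_u}\ R\ y_{B_v}\qquad(u,v\in U).$$

In the solutions of Lemma 7(a), the region $T_u/\tau$ has greater diameter and smaller minimal width than $B_v/(\tau+1)$. So these pairs are in CNO. Scaling by $\tau$ and letting $\tau\to\infty$ proves (a).

For (b), take $A$ and $\tau$ from Lemma 7(b). Scale the solution so that $\max_{u\in U}|Au|=1$, and let the maximum be attained at $v$. Then $\|A\|\le1+\|A\|/10$, so $\|A\|\le10/9$. We claim that, for $u\in U$,

$$|Au|\ge1/2\quad\Longrightarrow\quad|Au|\ge1-7/\tau.\tag{3}$$

Put $r=|Au|\ge1/2$. We may assume $u\ne\pm v$. Since $T_u=T_{-u}$, we may also assume that the angle $\varphi$ between $Au$ and $Av$ is at most $\pi/2$. Let $\rho$ be the rotation by $\varphi$ in their plane which takes $Au$ to $rAv$ and fixes the orthogonal complement. Put $E=A^{-1}\rho A$, so that $Eu=rv$.

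For a unit vector $z$, the vector $(\rho-I)Az$ lies in that plane and has length at most $10\varphi/9$. Write it as $\alpha Av+\beta Au$. Then

$$|\alpha|\le\frac{10\varphi}{9\sin\varphi}<2,\qquad|\beta|\le\frac{10\varphi}{9r\sin\varphi}<4.$$

Since $Ez=z+\alpha v+\beta u$, we get $\|E\|\le7$, however close $A$ is to being singular. So $E$ maps the cube in the definition of $T_u$ into $\frac1{4d}[-1,1]^d\subseteq rB_v$. Hence $ET_u\subseteq rB_v$, and

$$\rho(y_{T_u})\subseteq\frac{r\,AB_v}{\tau-3},\qquad \frac{AB_v}{\tau+4}\subseteq y_{B_v}.$$

If $r<(\tau-3)/(\tau+4)$, this gives $y_{T_u}$ CGPP $y_{B_v}$, which $R$ forbids. This proves (3).

Join two members of $U$ if their distance is at most $1/5$. This graph is connected, because the sphere is. Along an edge $|Au|$ changes by at most $2/9$, while by (3) it takes no value in $[0.5,0.9]$. Hence $1-7/\tau\le|Au|\le1$ for all $u\in U$.

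The symmetric matrix $J=A^{\mathsf T}A-I$ therefore satisfies $|\langle Ju,u\rangle|\le14/\tau$ on $U$. It follows that $\|J\|\le14/\tau+\|J\|/5$, so $\|J\|\le18/\tau$. By the polar decomposition, after applying an orthogonal map to the solution we may assume $A=(I+J)^{1/2}$. Then $\|A-I\|$ and $\|A^{-1}-I\|$ are at most $36/\tau$.

For $P$ in $\mathcal A$ or $\mathcal B$ this gives $AP\subseteq(1+c/\tau)P$ and $P\subseteq(1+c/\tau)AP$. Since $k+3\le\tau$, Lemma 7(b) yields

$$\frac{P}{\tau+k+K}\ \subseteq\ y_P\ \subseteq\ \frac{P}{\tau+k-K}.$$

Scaling by $\tau+K+1$ proves (b).

□

### 5.5 The Reduction

**Theorem 3** *For every $d\ge2$ and every MC-4 relation $R\notin M_{81}$, the problem $\mathrm{CSAT}_d(\{\mathrm{PP},\mathrm{DR}\},\{R\})$ is $\Sigma^0_1$-hard.*

**Proof**
Given a grid program, compute the polygons $Y_1,\dots,Y_m$. Put $h=1/(10d)$ and $r=h/2$, and define

$$Y_j^*=Y_j\times[-h,h]^{d-2},\qquad Q_0=[-r,r]^d,\qquad Q_1=[-2,2]^2\times[-h,h]^{d-2}.$$

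Let $S$ be the convex hull of $\pm e_1$ and a rational axis-parallel cube with centre $(r/4)e_2$ and circumradius at most $r^2/48$. It has diameter 2, minimal width less than $r$, and a mirror symmetry. Translate $S$ so that the centre of the cube is the origin.

Apply Lemma 8 with $\mathcal A=\{S,Q_1\}$ and $\mathcal B=\{Q_0,Y_1^*,\dots,Y_m^*\}$. Add one variable $x$ and the constraints

$$y_{Q_0}\ \mathrm{PP}\ x,\qquad x\ \mathrm{PP}\ y_{Q_1},\qquad y_S\ R\ x,\qquad x\ R\ y_{Y_j^*}\quad(1\le j\le m).$$

By Lemma 3, it suffices to show that this network has a solution iff the run is finite.

*Suppose that the run is finite.* Take $X$ from Lemma 6. Let $V=[-\frac12,\frac12]^2\times[-h,h]^{d-2}$, and let $x_0$ be the convex hull of $V$ and $X\times\{0\}$. As $V$ lies in the ball of radius $3/4$, the diameter of $x_0$ is 2.

The region $x_0$ fits in no $Y_j^*$. Indeed, the width of $V$ in a unit direction $v$ is $|v_1|+|v_2|+2h\sum_{k\ge3}|v_k|$. This exceeds $2h$ unless $v=\pm e_k$ with $k\ge3$. So the linear part of an isometry taking $x_0$ into $Y_j^*$ would preserve $\mathbb R^2\times\{0\}$. It would induce a plane isometry taking $X$ into $Y_j$.

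Put $x=\lambda x_0$ with $\lambda<1$ close to 1. Then $Q_0\subseteq\operatorname{int}x$, $x\subseteq\operatorname{int}Q_1$, and by Lemma 1 the region $x$ fits in no $Y_j^*$. It does not fit in $S$, since it contains a ball of radius $r$. Neither $S$ nor any $Y_j^*$ fits in $x$, since $x$ has diameter less than 2. By Lemmas 1 and 8(a), all this remains true with the $y_P$ in place of the $P$. As $\mathrm{CNO}\in R$, we have a solution.

*Suppose that there is a solution.* Normalise it by Lemma 8(b). Then $x$ contains the ball of radius $r$ about the origin. It lies in $Q_1$, so its diameter is less than 6. We claim that its diameter is less than 2.

Otherwise let $pq$ be a diameter of $x$, of length at least 2, with midpoint $o$. The origin projects orthogonally into the segment $pq$, say between $p$ and $o$. Contracting the ball towards $q$, by a factor of at least $1/2$, gives a ball of radius $r/2$ in $x$ whose centre $z$ satisfies $z-o\perp pq$.

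If $|z-o|\ge r/4$, contract this ball towards $o$ until its centre is at distance $r/4$ from $o$. The factor is at least $r/24$. If $|z-o|<r/4$, move the centre perpendicularly to $pq$ out to distance $r/4$, and halve the radius. In both cases $x$ contains a ball of radius $r^2/48$, whose centre is at distance $r/4$ from $o$ in a direction perpendicular to $pq$.

So $x$ contains an isometric copy of $S$. By the symmetry of $S$, the copy is obtained by a rigid motion. Since $y_S\subseteq\operatorname{int}S$, we get $y_S$ CGPP $x$, which $R$ forbids. This proves the claim.

The projection of $x$ to $\mathbb R^2$ thus has diameter less than 2. If the run were infinite, Lemma 5 would give a rigid motion of the plane taking this projection into some $Y_j$. Extended by the identity on the other coordinates, it would take $x$ into $Y_j^*\subseteq\operatorname{int}y_{Y_j^*}$. Then $x$ CGPP $y_{Y_j^*}$, which $R$ forbids. So the run is finite.

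□

Theorems 2 and 3 together prove Theorem 1.

A *scenario* specifies one basic relation of RCC-5 and one of MC-4 for each pair of variables. A network over these algebras has a solution iff one of the finitely many scenarios refining it does. For a given bound on the number of vertices, the existence of a solution in polytopes is decidable. Theorem 3 therefore has the following consequence.

**Corollary 1** *Over compact convex regions of $\mathbb R^d$, $d\ge2$, satisfiability of scenarios is undecidable. In particular, neither path-consistency nor any other fixed level of local consistency decides it. No computable function of the number of variables bounds the number of vertices needed in a solution.*

## 6. The Role of Convexity

For comparison, we show that the undecidability disappears when regions may be disconnected. In this section a region is any nonempty compact set which is the closure of its interior.

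**Theorem 4** *Over these regions, satisfiability of networks of RCC-5 and MC-4 relations is in NP.*

**Proof**
Guess a scenario, and write $x\preceq y$ if $x=y$ or the pair is labelled CG or CGPP. The following conditions are necessary: the RCC-5 labels have a model in nonempty sets, $\preceq$ is transitive, EQ implies CG, and PP implies CGPP. They can be verified in NP, since a set model needs only $O(n^2)$ elements for $n$ variables. We show that they are sufficient.

Identify variables related by EQ, and take a finite set model $x\mapsto s(x)$. For every $x$, add two new elements $a_x,b_x$ to $s(x)$ and to each $s(y)$ with $x$ PP $y$. For every pair $x$ CGPP $y$, add an auxiliary variable with an empty set. Declare it congruent to $x$ and a proper part of $y$, and extend CG, PP and $\preceq$ transitively.

Regard the elements, and one further symbol $t_x$ for each variable, as free generators of an abelian group. Close the sets under two rules:

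- if $p\in s(x)$ and $x$ PP $y$, put $p$ into $s(y)$;
- if $p\in s(x)$ and $x$ CG $y$, put $p+t_y-t_x$ into $s(y)$.

By induction, every element added to $s(z)$ has the form $p+t_y-t_x$. Here $x$ and $y$ are distinct congruent variables, $y$ is $z$ or a proper part of $z$, and $p\in s(x)$ involves only symbols $t_v$ with $v$ strictly below $x$ in $\preceq$. The induction uses the facts that consecutive moves inside one congruence class telescope, and that PP leads to a strictly higher class.

So the sets stay finite, and the original elements do not change membership. A new element determines its variable $y$, and belongs only to variables of which $y$ is a part. Any two original variables of this kind already overlap. Hence the RCC-5 labels are preserved.

Now map the generators to generic points of $\mathbb R^d$. For original variables, if $x\preceq y$ then a translate of $s(x)$ lies in $s(y)$. Conversely, if $s(x)$ fits in $s(y)$, then two points of $s(y)$ are at distance $|a_x-b_x|$. By genericity their formal difference is $\pm(a_x-b_x)$. So an element of $s(y)$ involves $a_x$, which the rules allow only if $x\preceq y$.

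Finally replace all the points by balls of one small radius. By Lemma 1 this gives a solution.

□

## 7. Conclusions

We have classified the decidability of all sets of MC-4 relations in combination with RCC-5 or RCC-8, over compact convex regions in each dimension $d\ge2$. There is exactly one maximal decidable set, the subalgebra $M_{81}$. A reasoner can decide requirements that shapes fit, or that they differ. Once it may also require that one shape does not fit in another, no algorithm is complete.

Two questions remain open here. The procedure of Section 4 establishes decidability only, and we have not determined the exact complexity of the combination with $M_{81}$. Moreover, the undecidability proof needs convex regions, while the proof of Theorem 4 needs disconnected ones. Neither applies to plane regions which are only required to be homeomorphic to a disc.

## References

Cocke, J., & Minsky, M. (1964). Universality of tag systems with P = 2. *Journal of the ACM, 11*, 15–20.

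Cristani, M. (1999). The complexity of reasoning about spatial congruence. *Journal of Artificial Intelligence Research, 11*, 361–390. arXiv:1106.0664.

Cristani, M., Cohn, A. G., & Bennett, B. (2000). Spatial locations via morpho-mereology. In *Proceedings of KR 2000*.

Davis, E., Gotts, N. M., & Cohn, A. G. (1999). Constraint networks of topological relations and convexity. *Constraints, 4*, 241–280.

Dornheim, C. (1998). Undecidability of plane polygonal mereotopology. In *Proceedings of KR'98*, 342–353.

Eggleston, H. G. (1958). *Convexity*. Cambridge University Press.

Gerevini, A., & Renz, J. (2002). Combining topological and size information for spatial reasoning. *Artificial Intelligence, 137*, 1–42.

Hirsch, R. (1999). A finite relation algebra with undecidable network satisfaction problem. *Logic Journal of the IGPL, 7*, 547–554.

Jonsson, P., & Drakengren, T. (1997). A complete classification of tractability in RCC-5. *Journal of Artificial Intelligence Research, 6*, 211–221.

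Kontchakov, R., Nenov, Y., Pratt-Hartmann, I., & Zakharyaschev, M. (2011). On the decidability of connectedness constraints in 2D and 3D Euclidean spaces. In *Proceedings of IJCAI 2011*. arXiv:1104.0219.

Kuperberg, G. (1999). Circumscribing constant-width bodies with polytopes. *New York Journal of Mathematics, 5*, 91–100.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, 527–543.

Pál, J. (1920). Über ein elementares Variationsproblem. *Danske Videnskabernes Selskab, Mathematisk-fysiske Meddelelser, 3*(2).

Randell, D. A., Cui, Z., & Cohn, A. G. (1992). A spatial logic based on regions and connection. In *Proceedings of KR'92*, 165–176.

Renz, J., & Nebel, B. (1999). On the complexity of qualitative spatial reasoning: A maximal tractable fragment of the Region Connection Calculus. *Artificial Intelligence, 108*, 69–123.

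Richter-Gebert, J. (2011). *Perspectives on Projective Geometry*. Springer.

Schaefer, M., Sedgwick, E., & Štefankovič, D. (2003). Recognizing string graphs in NP. *Journal of Computer and System Sciences, 67*, 365–380.

Schockaert, S., & Li, S. (2015). Realizing RCC8 networks using convex regions. *Artificial Intelligence, 218*, 74–105.

Shor, P. W. (1991). Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift*, 531–554. American Mathematical Society.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Tolmachev, A. D., Protasov, D. S., & Voronov, V. A. (2022). Coverings of planar and three-dimensional sets with subsets of smaller diameter. arXiv:2210.12394.
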